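\documentclass[prx,twocolumn,aps,nofootinbib]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Which three faces of entropy can a stationary process have?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A history-dependent process has three entropies: the information it produces, the extensive entropy that belongs to the growth of its phasespace, and the functional of its maximum entropy principle. Thurner, Corominas-Murtra and Hanel computed them in examples and asked for a classification. We give one for stationary processes on finitely many letters whose histogram probabilities decay like $\exp(-N^\alpha S_{\rm rel}(p))$, $\alpha>0$. We assume that the maximum configurations form a convex set that contains a strictly positive distribution. A lower semicontinuous function of this kind is the relative entropy $S_{\rm rel}$ of a stationary process if and only if it satisfies a geometric {\em window condition}. Every such function occurs, in a single ergodic process, together with information $\sim\log N+b(N)$ and logarithmic phasespace volume $\sim\log N+a(N)$. Here $b\le a$ are arbitrary concave growth laws, with the rate of $b$ below that of independent trials and the rate of $a$ at most that of the full phasespace. For ergodic two-letter processes the convexity assumption is automatic, and the condition reduces to unimodality and the subadditivity of one explicit function. For $\alpha\le1$, a continuous functional is the maxent entropy of stationary processes under all linear constraints exactly if it is concave and every constrained problem has a strictly positive maximizer. In contrast, an analytic trace-form entropy that finite-state machines produce for every alphabet size must be of Shannon's form.
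\end{abstract}

\maketitle

\section{Introduction}

For independent trials the single formula
\begin{equation}
H(p)=-\sum_{i=1}^W p_i\log p_i
\end{equation}
answers three questions. It gives the information produced per step, it is the entropy that grows linearly with system size, and its maximization predicts the most likely histogram. Thurner, Corominas-Murtra and Hanel showed that the answers separate when a process has memory \cite{TCH}. They computed the entropies $S_{\rm IT}$, $S_{\rm EXT}$ and $S_{\rm MEP}$ for P\'olya urns, sample space reducing processes and multinomial mixtures. They closed by asking whether processes can be sorted into families according to these three faces.

To list the families one has to know which triples occur. Which functionals can govern the histograms of a process? And does one face restrict the others? The second question matters in practice. A generalized entropy is often selected because it is extensive, and is then maximized to predict a distribution. This step presupposes a link between two faces.

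Much is known about the faces one at a time. Extensive entropies are classified by phasespace growth \cite{HT,KHT}, and generalized maxent entropies have been derived for particular processes \cite{HTG}; see \cite{Korbel} for a review. There are constructions of sequences and processes with prescribed entropy \cite{Grillenberger}, or with intermediate growth of phasespace or information \cite{Cassaigne,FP,Debowski}. The maxent functional is a large deviation rate function \cite{DZ}. Sufficiently strong mixing makes it convex \cite{BD}, and in the thermodynamic formalism very general convex pressure functions can be realized \cite{KQ}. Without mixing, non-convex rate functions and anomalous speeds occur \cite{DiZ,DS,NT}, and the ergodic theorem has no universal rate \cite{Krengel}. To our knowledge the rate functions of stationary processes have not been characterized, alone or jointly with the other two faces.

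Here we show that stationarity imposes a definite constraint on the maxent functional. When the maximum configurations form a convex set with a strictly positive member, it is the only constraint, and the other two faces can be prescribed independently over a wide range.

The letters are $\Omega=\{1,\dots,W\}$, $W\ge2$, and $\Delta$ is the simplex of distributions on $\Omega$, with the $\ell^1$ norm $|\cdot|$. A process $X=(X_t)_{t\in\mathbb Z}$ is always stationary. Its {\em marginal} is the law of $X_0$, and $p_N\in\Delta$ is the vector of relative frequencies in $X_0,\dots,X_{N-1}$. We write $A\sim B$ if $A/B\to1$.

Section \ref{sec:faces} defines the faces and Section \ref{sec:main} states the classification. Section \ref{sec:stat} derives the constraints, and Section \ref{sec:clock} constructs the processes. Section \ref{sec:two} makes the result explicit for two letters. Section \ref{sec:class} treats process classes and finite-state machines, and Section \ref{sec:concl} concludes.

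\subsection{The three faces}\label{sec:faces}

\subsubsection{Information}

The information in $N$ steps is the block entropy
\begin{equation}
H_N=-\sum_{x\in\Omega^N}P(x)\log P(x)\quad.
\end{equation}
The mean of the information rate $S_{\rm IT}$ of \cite{TCH} is $H_N/N$.

\subsubsection{Phasespace and extensive entropy}

We take the phasespace volume $\hat W(N)$ to be the number of paths of length $N$ with positive probability. The extensive entropy is built from the inverse function of $\hat W$ \cite{HT,TCH}. Growth like $N^\kappa$ belongs to Tsallis entropy with index $1-1/\kappa$, growth like $\exp(N^{1/d})$ to the $(1,d)$-entropy, and exponential growth to $H$. We therefore record this face by the asymptotics of $\log\hat W(N)$.

\subsubsection{The maximum entropy principle}

The maximum entropy principle (MEP) of \cite{HTG,TCH} writes the probability of a histogram as a product $MG$. After taking logarithms and dividing by a scale $f(N)$, this becomes $S_{\rm rel}=S_{\rm cross}-S_{\rm MEP}$. The two terms depend on the chosen factorization. For the urns and mixtures of \cite{TCH}, for example, the factor that defines $S_{\rm MEP}$ is not the number of paths. The relative entropy $S_{\rm rel}$ depends on the process alone, so we classify it first.

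We use the scales $f(N)=N^\alpha$, $\alpha>0$. A lower semicontinuous $S:\Delta\to[0,\infty]$ is the {\em relative entropy} of $X$ at speed $N^\alpha$ if
\begin{equation}\label{ldp}
\begin{aligned}
\limsup_{N\to\infty}N^{-\alpha}\log P(p_N\in F)&\le-\inf_FS\quad,\\
\liminf_{N\to\infty}N^{-\alpha}\log P(p_N\in U)&\ge-\inf_US\quad,
\end{aligned}
\end{equation}
for all closed $F$ and open $U$ in $\Delta$. The zeros of $S$ are the {\em maximum configurations}.

\subsection{The classification}\label{sec:main}

A {\em profile} is a measurable map $u:\mathbb R\to\Delta$. It describes the local frequencies along a path, with time measured in units of $N$. For a bounded interval $J$ of length $|J|>0$, let $u_J$ be the mean of $u$ over $J$.

We say that $S$ satisfies the {\em window condition} if for every $p$ with $S(p)<\infty$ there is a profile $u$ with
\begin{equation}\label{window}
u_{[0,1]}=p\quad\text{and}\quad |J|^\alpha S(u_J)\le S(p)\ \text{ for all }J\quad.
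\end{equation}
In words, every fluctuation must fit into an infinite history in which no window is less likely than the fluctuation itself.

A {\em growth law} is a concave nondecreasing function on $[0,\infty)$ that vanishes at $0$.

\begin{theorem}\label{main}
Let $\alpha>0$ and let $S:\Delta\to[0,\infty]$ be lower semicontinuous. Suppose that the zero set of $S$ is convex and contains a strictly positive distribution $p^*$. The following are equivalent.

(i) $S$ is the relative entropy of a stationary process at speed $N^\alpha$.

(ii) $S$ satisfies the window condition.

(iii) For all growth laws $b\le a$ with
\begin{equation}\label{rates}
\lim_{N\to\infty}\frac{b(N)}N<H(p^*)\ ,\quad\lim_{N\to\infty}\frac{a(N)}N\le\log W\ ,
\end{equation}
there is an ergodic process with marginal $p^*$ that has relative entropy $S$ at speed $N^\alpha$ and
\begin{equation}\label{targets}
\begin{aligned}
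H_N&\sim\log N+b(N)\quad,\\
\log\hat W(N)&\sim\log N+a(N)\quad.
\end{aligned}
\end{equation}
The implication (i)$\Rightarrow$(ii) needs no assumption on the zero set.
\end{theorem}

The assumption holds in the usual situation of a unique maximum configuration in the interior of $\Delta$. Taking $a=b=0$ shows (iii)$\Rightarrow$(i). The next two sections prove the other implications.

\section{Stationary processes}\label{sec:stat}

\subsection{The information and phasespace of stationary processes}

The constraints on these two faces are classical \cite{CT}. The sequence $H_N$ is concave and nondecreasing, and $H_N\le\log\hat W(N)\le N\log W$. If the marginal is $p^*$, then $\lim H_N/N\le H(p^*)$, with equality only for independent trials. The strict inequality in Eq.~(\ref{rates}) thus removes only the Bernoulli process. Moreover, $\hat W(N)$ is either bounded or larger than $N$ for all $N$ \cite{MH}, which explains the term $\log N$.

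Theorem \ref{main} therefore covers every non-Bernoulli information growth with $H_N/\log N\to\infty$, as well as $H_N\sim\kappa\log N$ for $\kappa\ge1$. It covers polynomial, stretched exponential and exponential phasespaces.

\subsection{The MEP of stationary processes}

We condition on a rare event and look at the path around it. The same idea defines the tail process of a heavy-tailed time series \cite{BS}.

\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
Let $c=S(p)<\infty$. Fix $\ep>0$ and a finite family of intervals with rational endpoints. Let $N$ run through the multiples of a common denominator. For $J$ in the family put
\[
A_J=\{q\in\Delta:\ |J|^\alpha S(q)\le c+\ep\}\quad.
\]
Call $J$ bad if the frequencies in the time window $NJ$ have distance at least $\ep$ from $A_J$. By stationarity and the upper bound in Eq.~(\ref{ldp}), this has probability at most $\exp(-(c+\ep-o(1))N^\alpha)$. The event $|p_N-p|<\ep$ has probability at least $\exp(-(c+o(1))N^\alpha)$. So for large $N$ some path $x$ has $|p_N-p|<\ep$ and no bad interval. Associate with it the profile whose value at $t$ is the point mass at $x_{\lfloor Nt\rfloor}$.

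Now let $\ep\to0$ and let the family exhaust the rational intervals. The primitives of the profiles are $1$-Lipschitz. Along a subsequence they converge locally uniformly to the primitive of a profile $u$. Then $u_{[0,1]}=p$. Lower semicontinuity gives $|J|^\alpha S(u_J)\le c$, first for rational $J$ and then for all $J$.
\end{proof}

\begin{corollary}\label{cor}
Let $S$ be the relative entropy of a stationary process at speed $N^\alpha$, and let $0<S(p)<\infty$. Then
\begin{equation}\label{slope}
\liminf_{q\to p}\frac{S(q)-S(p)}{|q-p|}\le-\frac\alpha2S(p)\quad.
\end{equation}
If $p^*$ is the only zero of $S$, then also
\begin{equation}\label{cusp}
\liminf_{q\to p^*}\frac{S(q)}{|q-p^*|^\alpha}\le\frac{2^\alpha S(p)}{|p-p^*|^\alpha}\quad.
\end{equation}
\end{corollary}

\begin{proof}
Take $u$ from Eq.~(\ref{window}). The point $q=u_{[0,1+t]}$ satisfies $|q-p|\le2t$ and $S(q)\le(1+t)^{-\alpha}S(p)$. Letting $t\to0$ gives Eq.~(\ref{slope}).

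The integrals of $u-p^*$ over $[0,t]$ and $[1,t]$ differ by $p-p^*$. Hence one of these intervals $J$ has $|J|\,|u_J-p^*|\ge|p-p^*|/2$. For $q=u_J$, the quotient in Eq.~(\ref{cusp}) is at most the right-hand side. As $t\to\infty$ we have $S(q)\to0$, and so $q\to p^*$.
\end{proof}

By Eq.~(\ref{slope}), every critical point or local minimum at which $S$ is finite is a maximum configuration. Metastable wells, which are common in mean-field models, cannot occur.

A simple sufficient condition for Eq.~(\ref{window}) is $S(p^*)=0$ together with
\begin{equation}\label{star}
S(p^*+t(p-p^*))\le t^\alpha S(p)\quad\text{for }0<t\le1\quad.
\end{equation}
To see this, take $u=p$ on $[0,1]$ and $u=p^*$ elsewhere. If $J$ overlaps $[0,1]$ in length $l$, then $|J|^\alpha S(u_J)\le l^\alpha S(p)\le S(p)$. For $\alpha\le1$, every convex $S\ge0$ with $S(p^*)=0$ satisfies Eq.~(\ref{star}).

\section{The three entropies of clock processes}\label{sec:clock}

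We now prove (ii)$\Rightarrow$(iii). The process consists of a background, which carries the information, and rare inserted words, which produce the large deviations and the phasespace. Both are driven by one binary counter, as in Toeplitz sequences \cite{JK}. Using a single counter keeps the overhead at $\log N$.

\subsection{Clock processes}

The clock is a $2$-adic integer $\omega=\sum_{j\ge0}\omega_j2^j$ with independent fair digits. At time $t$ it reads $\omega+t$. The letter at time $t$ will be a fixed function of this reading and, in one case, of an independent i.i.d.\ sequence shifted by $t$. Adding one is uniquely ergodic on the $2$-adic integers, and its product with an i.i.d.\ sequence is ergodic. All processes below are therefore stationary and ergodic. We discard null sets of readings.

An {\em $m$-block} is a maximal time interval in which the digits of index at least $m$ do not change. It has length $2^m$. Put
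\[
v_m=\sum_{j\ge0}\omega_{m+j}2^{-j-1}\in[0,1)\quad.
\]
On the $m$-blocks inside an $n$-block, $v_m$ takes the values $(l+v_n)2^{m-n}$, $0\le l<2^{n-m}$, in a fixed order. Comparing $v_m$ with $s$ given thresholds throughout an $n$-block thus has at most $s+1$ outcomes.

\subsubsection{Insertions}

For some of the {\em levels} $j\ge j_0$ we are given a word $x_j$ of length $2^j$ and an integer $\rho_j\ge j$. Every $j$-block with
\begin{equation}\label{insert}
(\omega_j,\omega_{j+1},\dots,\omega_{j+\rho_j-1})=(1,0,\dots,0)
\end{equation}
is overwritten by $x_j$. Higher levels take precedence. The inserted blocks of level $j$ recur periodically, one per period, with density $2^{-\rho_j}$. All insertions together have density at most $2^{1-j_0}$, and each time lies in finitely many inserted blocks.

Given Eq.~(\ref{insert}) and the lower digits, the levels strictly between $j$ and $j+\rho_j$ cannot insert at that time. The remaining higher levels depend on independent digits. So the word $x_j$ {\em survives} with conditional probability at least $1/2$, provided that $j_0\ge2$.

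We write $X$ for the final process and $X^{(m)}$ for the process with only the insertions of levels below $m$.

\subsubsection{The background for sublinear $b$}

Fix a large $r_0$. A reading with exactly $r\ge r_0$ trailing ones is a {\em mark}. It carries the letter $1+(r\bmod2)$.

The readings with exactly $r\ge r_0$ trailing zeros have $v_0\in[2^{-r-1},2^{-r})$. Divide this interval into $K_r$ equal parts, where $K_r$ is the largest power of two not exceeding $r^{1/3}$. The parts are the {\em tracks} of rank $r$. List all tracks from right to left as $I_1,I_2,\dots$, with lengths $\delta_\nu$. Track $\nu$ is visited exactly once every $1/\delta_\nu$ steps.

We may take $b$ to be linear between integers. Let $\Lambda(\tau)$ be the length of the set $\{x>0:b'(x)>\tau\log2\}$. It is finite and nonincreasing for $\tau>0$, and
\begin{equation}\label{layer}
\frac{b(N)}{\log2}=\int_0^\infty\min\{N,\Lambda(\tau)\}\,d\tau\quad.
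\end{equation}
Define integers $e_\nu\ge0$ by
\[
e_1+\dots+e_\nu=\Big\lfloor\int_{I_1\cup\dots\cup I_\nu}\Lambda(\tau)\,d\tau\Big\rfloor\quad.
\]
Choose integers $m_\nu$ with
\[
2^{m_\nu}\ge1/\delta_\nu\ ,\quad m_{\nu+1}>m_\nu+e_\nu\ ,\quad m_\nu\ge\nu\sum_{\mu\le\nu}e_\mu\ .
\]
The {\em register} of track $\nu$ consists of the $e_\nu$ digits starting at index $m_\nu$. In each $m_\nu$-block, the successive visits to the track display these digits cyclically, beginning with the first. A digit $d$ is displayed as the letter $1+d$. If $e_\nu=0$, the track always shows the letter $1$.

Marks, tracks and inserted blocks are called {\em reserved}. We take $r_0$ and $j_0$ so large that their total density is below $\min_ip_i^*$.

\subsubsection{The background for linear $b$}

Let $h=\lim b(N)/N>0$, and choose $\lambda_0<1$ with $h<\lambda_0H(p^*)$. By Stirling's formula there is a histogram $k$ of some size $2^{m_0}$ such that $\lambda_0k_i2^{-m_0}<p_i^*$ for all $i$ and
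\[
h_k=2^{-m_0}\log\binom{2^{m_0}}{k}>h/\lambda_0\quad.
\]
Take $j_0>m_0$ so large that $2^{1-j_0}<p_i^*-\lambda_0k_i2^{-m_0}$ for all $i$.

The $m_0$-blocks with $v_{m_0}<\lambda$ are {\em shuffled}: they receive independent, uniformly random words with histogram $k$. By continuity we can choose $\lambda$ so that the times that are shuffled and not overwritten have density $h/h_k$. Here the reserved times are the shuffled and the inserted ones.

\subsubsection{The remaining times}

In both cases the reserved times contribute less than $p_i^*$ to the frequency of letter $i$. An unreserved time receives the letter $i$ if $s_{i-1}\le v_0<s_i$. We choose the thresholds $0=s_0\le\dots\le s_W=1$ successively so that $X$ has marginal exactly $p^*$.

For fixed $m$, the letter of $X^{(m)}$ is a locally constant function of the reading outside a finite set. In the linear case this holds after replacing all shuffled words by one fixed word, which changes the histogram of any window by $O(1)$. Unique ergodicity gives the following property.

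\smallskip
(U) {\em For fixed $m$, the frequencies of $X^{(m)}$ in long windows converge to its marginal, uniformly over all paths.}

\subsection{The information of clock processes}\label{sec:info}

This subsection holds for any choice of insertions, including none. Let $2^{n-1}<N\le2^n$. The {\em window} consists of the times $0,\dots,N-1$ and meets at most two $n$-blocks. Put $\xi=\omega\bmod2^n$. We write $\tilde b(N)$ for any quantity of the form $(1+o(1))b(N)+o(\log N)$, with errors uniform in $\omega$.

In the sublinear case, call a track {\em frequent} if $\delta_\nu N\ge K_n$. The frequent tracks form an initial segment of at most $nK_n$ tracks, and $\xi$ determines their positions. All other tracks have ranks $r$ with $2^{-r}<2K_n^2/N$. Together these receive at most $2K_n^2+1=o(\log N)$ visits.

Let $V_\nu$ be the number of visits to track $\nu$, so that $|V_\nu-\delta_\nu N|\le1$. We claim that
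\begin{equation}\label{bits}
\log2\sum_{\nu\ \rm frequent}\min\{e_\nu,V_\nu\}=\tilde b(N)\quad,
\end{equation}
and that the same holds with $\delta_\nu N$ in place of $V_\nu$.

Compare with Eq.~(\ref{layer}). The range $\tau\ge2^{-r_0}$ contributes $O(1)$ to the integral, and the infrequent tracks contribute $O(K_n^2)$. There are three kinds of frequent tracks.
\begin{itemize}
\item If $\Lambda\le N$ on $I_\nu$, then $e_\nu\le\delta_\nu N+1$, and the minimum is $(1+O(1/K_n))e_\nu$. These tracks form an initial segment, so the sum of their $e_\nu$ is within $1$ of their share of the integral.
\item If $\Lambda\ge N$ on $I_\nu$, then $e_\nu\ge\delta_\nu N-1$, and the minimum is $(1+O(1/K_n))\delta_\nu N$.
\item At most one track is of neither kind. If its rank is $r$, then $\Lambda\ge N$ below $2^{-r-1}$. Hence $\delta_\nu N\le b(N)/(K_r\log2)$. Since $r\to\infty$ with $N$, this is $o(b(N))$.
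\end{itemize}
Adding up proves Eq.~(\ref{bits}).

\begin{lemma}\label{count}
For each value of $\xi$, the process $X^{(n)}$ can show at most $e^{\tilde b(N)}$ words in the window.
\end{lemma}

\begin{proof}
Inside an $n$-block, the insertions of level $j<n$ depend on the higher digits only through whether $\omega_n,\dots,\omega_{j+\rho_j-1}$ all vanish. These conditions are nested, so they have at most $n+1$ outcomes. The thresholds $s_i$ and $\lambda$ give boundedly many outcomes.

In the linear case it remains to fill the shuffled blocks that are not overwritten. For fixed $m\le n$, they are among those of $X^{(m)}$. The density of the latter converges uniformly, as in (U), to a value that tends to $h/h_k$ as $m\to\infty$. This gives at most $e^{hN+o(N)}$ fillings.

In the sublinear case $\xi$ determines all marks but at most one, and the infrequent tracks give $N^{o(1)}$ possibilities. Consider a frequent track. If the window crosses no boundary of $m_\nu$-blocks, the track shows a word of period $e_\nu$. Otherwise $\xi$ locates these boundaries, because for $m_\nu\ge n$ there is only one candidate. At each boundary the register increases by one modulo $2^{e_\nu}$, so its initial value determines all that is shown. In either case there are at most $2^{\min\{e_\nu,V_\nu\}}$ possibilities. The tracks in the second case form an initial segment, which leaves at most $nK_n+1$ choices. Now apply Eq.~(\ref{bits}).
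\end{proof}

\begin{lemma}\label{info}
The process $X$ has $H_N\sim\log N+b(N)$.
\end{lemma}

\begin{proof}
The window meets an insertion of level at least $n$ with probability at most $2^{2-n}\le4/N$. Otherwise it agrees with $X^{(n)}$. Lemma \ref{count} gives
\[
H_N\le n\log2+\tilde b(N)+4\log W+\log2\quad.
\]
In the linear case, conditioning on $\omega$ gives $H_N\ge hN-O(1)$, and we are done.

In the sublinear case let $x$ be the random word in the window. For random variables, $H$ denotes Shannon entropy. We have
\begin{equation}\label{chain}
H_N=n\log2-H(\xi|x)+H(x|\xi)\quad.
\end{equation}

First we read off the clock. Let $r_0\le r\le n-3$, and suppose that the digits below $r$ are known. They locate the first four times with at least $r$ trailing ones, all of which lie in the window. Digit $r$ alternates along these times. The two times at which it is $0$ carry the letter $1+(r\bmod2)$. One of the other two carries the opposite letter. So $x$ reveals $\omega_r$ unless one of the four times is overwritten.

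A reading with at least $r$ trailing ones can be overwritten only from levels $j\ge r-1$, and this has probability at most $2^{3-r}$. By Fano's inequality and the chain rule, $H(\xi|x)=O(1)$.

Next we read off the registers. The tracks with $m_\nu<2n$ have $\sum e_\nu=o(n)$, by the choice of $m_\nu$. From each frequent track with $m_\nu\ge2n$, collect the background letters at its visits during the first $\min\{N,e_\nu/\delta_\nu\}$ steps. There are $\min\{e_\nu,V_\nu\}$ of them. Call the whole collection $y$.

The digits below $m_\nu$ determine $\xi$ and the contents of all earlier tracks. Given these digits, the letters collected from track $\nu$ are independent fair bits, unless the window crosses a boundary of $2n$-blocks. Such a crossing has probability at most $2^{-n}$. The chain rule and Eq.~(\ref{bits}) give $H(y|\xi)\ge\tilde b(N)$.

A visit to a track of rank $r$ can be overwritten only from levels $j\ge r$, with probability at most $4K_r2^{-r}$. This tends to zero uniformly over the tracks used for $y$. By stationarity and Eq.~(\ref{bits}), the expected number of overwritten letters of $y$ is $o(b(N)+\log N)$. Given $\xi$, the set of overwritten times has at most $(n+2)^2$ possible values. Hence $H(y|\xi,x)=o(b(N)+\log N)$, and
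\[
H(x|\xi)\ge H(y|\xi)-H(y|\xi,x)\ge\tilde b(N)\quad.
\]
Inserting this in Eq.~(\ref{chain}) completes the proof.
\end{proof}

\subsection{The inserted words}

\subsubsection{Fluctuation words}

For $0<\ep\le1$ put
\[
S_\ep(q)=\min\Big\{\frac1\ep,\ \min_{|q'-q|\le\ep}S(q')\Big\}\quad.
\]
A {\em pattern} of precision $\ep$ is a pair $(w,c)$ with $c\ge\ep$. Here $w$ is a profile with finitely many steps and dyadic rational values. Outside a bounded interval it equals a constant within $\ep$ of $p^*$, and
\begin{equation}\label{pattern}
|J|^\alpha S_\ep(w_J)\le c\quad\text{for all }J\quad.
\end{equation}
The pattern {\em serves} $p$ if $|w_{[0,1]}-p|\le2\ep$ and $c\le S(p)+\ep$.

\begin{lemma}\label{close}
Under the assumptions of Theorem \ref{main} and the window condition, for every $\ep$ there are finitely many patterns of precision $\ep$ that together serve all $p$ with $S(p)<\infty$.
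\end{lemma}

The proof is in Appendix \ref{apA}. It is the only step of the construction that uses the convexity of the zero set.

{\em Stage} $g=1,2,\dots$ consists of such a finite set for $\ep=1/g$. Choose strictly increasing powers of two $C_g\ge g$ with the following properties. The patterns of the stage have at most $C_g$ steps in total, and their values are multiples of $1/C_g$. The jumps of each pattern lie in $[-C_g,C_g]$ and are at least $1/C_g$ apart.

Put $L_g=C_g2^{C_g}$. The {\em cell word} of a value $q$ is
\[
1^{L_gq_1}\,2^{L_gq_2}\cdots W^{L_gq_W}\quad,
\]
where exponents denote repetition. All its runs have lengths divisible by $2^{C_g}$.

Assign patterns to the even levels $j\ge j_0$ by cycling through the patterns of a stage. Pass to the next stage only after a complete cycle, and so slowly that the stage $g$ of level $j$ satisfies $L_g\le j$. Then $C_g\le\log_2j$. If level $j$ has the pattern $(w,c)$, put
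\begin{equation}\label{rho}
\ell_j=e^{\sqrt j}\quad,\qquad\rho_j=\big\lceil c\,\ell_j^\alpha/\log2\big\rceil\quad.
\end{equation}
To form $x_j$, cut $[0,2^j)$ into cells of length $L_g$. Fill the cell that starts at $t$ with the cell word of $w((t-2^{j-1})/\ell_j)$.

On any interval, the histogram of $x_j$ differs by $O(j^2)$ from the integral of this rescaled profile. Outside a central {\em core} of length $4j\ell_j$, the word is periodic with frequencies within $1/g$ of $p^*$. For large $j_0$ the core lies in the middle half of the word. Also $\rho_j\ge j$, because $c\ge1/j$.

\subsubsection{Filler words}

We need a language $\mathcal L$, closed under taking subwords, in which any two words occur one after the other inside a third. The logarithm of its number of words of length $N$ must be $\sim\log N+a(N)$.

For sublinear $a$, take the words of positive probability of the clock process built for $a$ without insertions. It is ergodic, and Lemmas \ref{count} and \ref{info} give the count. If $a(N)/N\to\sigma>0$, take the $\beta$-shift with $\beta=e^\sigma$. It is transitive, uses at most $W$ letters and has entropy $\sigma$ \cite{Parry}.

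Choose $z_1,z_2,\ldots\in\mathcal L$ such that $z_{s+1}$ begins and ends with disjoint copies of $z_s$ and contains all words of $\mathcal L$ of length $s+1$. Give each $z_s$ its own odd level $j\ge j_0$, at least as large as its length. Let $x_j$ be $z_s$, centered and padded on both sides with the letter $1$, and put $\rho_j=\lceil j2^{\alpha j}\rceil$. The other odd levels are not used.

\subsection{The phasespace of clock processes}

Every inserted word survives with positive probability. So all words of $\mathcal L$ are possible, which gives the lower bound on $\hat W$ in Eq.~(\ref{targets}).

For the upper bound we distinguish four positions of the window. Only inserted blocks that lie in no larger inserted block are considered.

(1) The window meets no inserted block of level at least $n$. By Lemma \ref{count} there are at most $2^ne^{\tilde b(N)}$ words.

(2) The window lies inside a fluctuation word. If $2^{C_g}\ge N$, it contains at most two runs, which gives at most $W^2N$ words in total. Otherwise $g\le C_g<\log_2N$ and $L_g<N\log_2N$.

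There are at most $4\log^2N$ levels with $\ell_j\le N^2$. Each of their words has at most $C_g$ periodic pieces, and hence at most $C_g(N+L_g)$ subwords of length $N$. If $\ell_j>N^2$, the window contains at most one junction of two pieces. This gives at most $C_g^2(N+2L_g)$ words per stage. Altogether there are $N^{1+o(1)}$ words.

(3) The window lies inside a filler word. If it lies inside $z_s$, it belongs to $\mathcal L$. The words $z_s$ of length at least $N$ share their first $N$ and their last $N$ letters, so they give $O(N)$ further words in total. There are $O(\log N)$ shorter $z_s$, and each gives $O(N)$ words.

(4) The window crosses an end of an inserted block of level at least $n$. There are at most $N$ crossing points. Fix one. If the level is at least $n+2$, the part inside the block lies in the periodic padding, which is a single run when $2^{C_g}\ge N$. Including the levels $n$ and $n+1$, this part has $N^{o(1)}$ possibilities. The other part is of the same kind or agrees with $X^{(n)}$. So there are at most $N^{1+o(1)}e^{\tilde b(N)}$ words.

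Since $b\le a$, the four cases give $\log\hat W(N)\sim\log N+a(N)$.

\subsection{The MEP of clock processes}

{\em Lower bound.} Let $S(p)<\infty$. For large $N$ there is an even level $j=\log^2N+O(\log\log N)$ whose pattern serves $p$. Then $\ell_j\sim N$, and the precision of the pattern tends to zero. If the window starts at the center of a surviving copy of $x_j$, then $p_N=p+o(1)$. By Eq.~(\ref{rho}), this has probability at least
\[
2^{-j}\,2^{-\rho_j}/2\ \ge\ \exp\big(-(S(p)+o(1))N^\alpha\big)\quad.
\]
This proves the lower bound in Eq.~(\ref{ldp}).

{\em Upper bound.} Let $F$ be closed. We may assume $p^*\notin F$. Choose $\eta>0$ with $9\eta<{\rm dist}(p^*,F)$, and $m$ with $2^{1-m}\le\eta$. The marginal of $X^{(m)}$ is then within $2\eta$ of $p^*$. Call an inserted block {\em large} if $2^j>\eta N$.

Let $E_N$ be the event that the window meets a large filler block, or a fluctuation block with $\ell_j>N^2$. Summing $N2^{-\rho_j}$ over these levels gives
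\[
N^{-\alpha}\log P(E_N)\to-\infty\quad.
\]
We may therefore work outside $E_N$. The window then meets at most $2+1/\eta$ maximal large blocks. They carry fluctuation words with $\log_2(\eta N)<j\le4\log^2N$. In particular their stages tend to infinity with $N$.

Suppose first that the window lies in none of them. If it meets the core of one, it also contains a quarter of that block. Then $2^j\le4N$, and the core has length $o(N)$. So inside large blocks the histogram deviates from the proportions $p^*$ by $o(N)$.

The rest of the window consists of boundedly many intervals. There $X$ agrees with $X^{(m)}$, except in inserted blocks of levels $j\ge m$ that are not large. These cover at most
\[
\sum_{j\ge m,\ 2^j\le\eta N}\big(N2^{-\rho_j}+2^j\big)\le3\eta N
\]
times. By (U), $|p_N-p^*|\le8\eta+o(1)$, so $p_N\notin F$.

Thus $p_N\in F$ forces the window to lie inside one surviving fluctuation word $x_j$, with $j$ in the above range. Let $(w,c)$ be its pattern. Then $p_N=w_J+o(1)$ for an interval of length $|J|=N/\ell_j$. Fix $\ep>0$. For large $N$ we have $S_\ep(p_N)\le S_{1/g}(w_J)$, and Eq.~(\ref{pattern}) gives
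\[
c\,\ell_j^\alpha\ge N^\alpha\inf_FS_\ep\quad.
\]
Time $0$ lies in an inserted block of level $j$ with probability $2^{-\rho_j}\le\exp(-c\,\ell_j^\alpha)$. Hence
\[
P(p_N\in F)\le P(E_N)+4\log^2N\,\exp\Big(-N^\alpha\inf_FS_\ep\Big)\ .
\]
By compactness and lower semicontinuity, $\inf_FS_\ep\to\inf_FS$ as $\ep\to0$. This proves the upper bound and completes the proof of Theorem \ref{main}.\qed

\subsection{Summary clock processes}

The background fixes the information, the filler words fix the phasespace, and the fluctuation words fix the relative entropy. Table \ref{tab} summarizes the result.

For example, some ergodic process has phasespace $N^{2+o(1)}$, while its relative entropy at speed $N$ is the Kullback-Leibler divergence of independent trials. Another has full phasespace and a positive information rate, while its histograms are governed by Tsallis entropy of index $1/2$ at speed $\sqrt N$.

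\begin{table*}[t]
\caption{The three faces of a stationary process with strictly positive marginal $p^*$. By Theorem \ref{main}, any three entries from the last column occur together in one ergodic process.}
\label{tab}
\begin{tabular}{l|l|l}
face & necessary & realized\\
\hline
$S_{\rm IT}$ & $H_N$ concave, rate below $H(p^*)$ unless Bernoulli & $H_N\sim\log N+b$, growth law $b$ of rate below $H(p^*)$\\
$S_{\rm EXT}$ & $H_N\le\log\hat W\le N\log W$ & $\log\hat W\sim\log N+a$, growth law $a\ge b$ of rate at most $\log W$\\
$S_{\rm rel}$ & window condition & window condition, with convex zero set containing $p^*$
\end{tabular}
\end{table*}

\section{Two-letter processes}\label{sec:two}

For $W=2$ the window condition can be solved. Identify $p$ with the frequency of letter $1$. Fix $0<p^*<1$ and suppose that $S(p^*)=0$. For $t>0$ let
\[
A_t=\{t(p-p^*):\ t^\alpha S(p)\le1\}\quad.
\]
This is the set of excesses that a window of length $t$ can reach at cost at most one. Define the {\em width function} $\psi$ on $\mathbb R$ by
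\begin{equation}
\psi(t)=\max A_t\ ,\quad\psi(-t)=-\min A_t\ ,\quad\psi(0)=0\ .
\end{equation}

\begin{theorem}\label{binary}
Let $\alpha>0$ and $0<p^*<1$. A lower semicontinuous $S:[0,1]\to[0,\infty]$ is the relative entropy at speed $N^\alpha$ of an ergodic process with marginal $p^*$ if and only if $S(p^*)=0$, all sublevel sets of $S$ are intervals, and
\begin{equation}\label{subadd}
\psi(s+t)\le\psi(s)+\psi(t)\quad\text{for all }s,t\in\mathbb R\quad.
\end{equation}
In that case statement (iii) of Theorem \ref{main} holds.
\end{theorem}

The argument parallels the classical description of moduli of continuity by subadditivity.

\begin{proof}
Call $\gamma:\mathbb R\to\mathbb R$ feasible if $\gamma(s+t)-\gamma(s)\in A_t$ for all $s$ and all $t>0$. A feasible $\gamma$ is the primitive of $u-p^*$ for a profile $u$. Rescaling time shows that the window condition is equivalent to the following statement: every point of every $A_t$ equals $\gamma(t)-\gamma(0)$ for some feasible $\gamma$. To recover Eq.~(\ref{window}) from it, take $t=S(p)^{-1/\alpha}$ if $S(p)>0$, and a constant profile if $S(p)=0$.

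{\em Necessity.} The ergodic theorem gives $p_N\to p^*$ almost surely, so $S(p^*)=0$. Suppose that $S(p)=0$ and that $S$ is positive at some point between $p^*$ and $p$. Then $S\ge c>0$ on a closed interval $F$ of positive length strictly between them.

The sequence $p_N$ moves in steps of at most $1/N$. So if $N$ is large and $p_N$ is near $p$, some later term lies in $F$. This has probability at most $\sum_{M>N}e^{-cM^\alpha/2}\le e^{-cN^\alpha/3}$, which contradicts $S(p)=0$. Hence the zero set is an interval.

Suppose next that $q$ lies between $p^*$ and $p$, and $S(q)>S(p)$. Minimize $S$ over the closed side of $q$ that contains $p$. The minimizer is a local minimum of $S$, and thus a zero by Corollary \ref{cor}. Then $S(q)=0$, a contradiction. So all sublevel sets are intervals.

A feasible $\gamma$ satisfies $\gamma(s')-\gamma(s)\le\psi(s'-s)$ for all real $s,s'$. By the window condition we can choose it with $\gamma(s+t)-\gamma(0)=\psi(s+t)$. Splitting this increment at $s$ gives Eq.~(\ref{subadd}).

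{\em Sufficiency.} Now $A_t=[-\psi(-t),\psi(t)]$. By Eq.~(\ref{subadd}), both $s\mapsto\psi(s)$ and $s\mapsto-\psi(-s)$ are feasible. So are their convex combinations, whose increments over $[0,t]$ fill $A_t$. The window condition follows, and Theorem \ref{main} applies.
\end{proof}

For example, $S(p)=|p-p^*|^\kappa$ is possible exactly if $\kappa\ge\alpha$, by Eqs.~(\ref{cusp}) and (\ref{star}). The criterion also admits functions that violate Eq.~(\ref{star}). Let $p^*=1/2$, with $S=0$ on $[0,1/2]$ and $S(p)=p^\alpha$ for $p>1/2$. Then $2\psi(t)$ equals $|t|$ for $t\le1$ and $\max\{2-t,0\}$ for $t\ge1$. This is subadditive, although $S$ jumps at $p^*$.

\section{The MEP entropies of process classes}\label{sec:class}

\subsection{Stationary classes}

In a MEP the same entropy serves a whole class $X(\theta)$, and the parameters enter through the cross-entropy. We consider linear cross-entropies $\theta\cdot p$, as for Bernoulli and sample space reducing processes.

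Call $\Phi:\Delta\to\mathbb R$ the {\em MEP entropy of a stationary class} at speed $N^\alpha$ if for every $\theta\in\mathbb R^W$ some stationary process has the relative entropy
\begin{equation}
S_\theta(p)=\theta\cdot p-\Phi(p)+\max_{q\in\Delta}\big[\Phi(q)-\theta\cdot q\big]
\end{equation}
at that speed. We do not require $\Phi$ to count paths.

\begin{theorem}\label{concave}
Let $0<\alpha\le1$. A continuous $\Phi$ is the MEP entropy of a stationary class at speed $N^\alpha$ if and only if it is concave and every function $\Phi(p)-\theta\cdot p$ has a strictly positive maximizer. The processes can then be chosen ergodic, with information and phasespace as in Theorem \ref{main}(iii).
\end{theorem}

\begin{proof}
If the conditions hold, $S_\theta$ is convex and vanishes at a strictly positive point. So Eq.~(\ref{star}) and Theorem \ref{main} apply.

Conversely, fix an interior point $q$. Let $q_K$ maximize $\Phi(p)-K\|p-q\|^2$, where $\|\cdot\|$ is the Euclidean norm. Then $q_K\to q$ as $K\to\infty$. With $\theta=2K(q_K-q)$, expanding the square gives
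\[
S_\theta(p)\ge S_\theta(q_K)-K\|p-q_K\|^2\quad.
\]
By Eq.~(\ref{slope}), this forces $S_\theta(q_K)=0$. So an affine majorant touches $\Phi$ at $q_K$, and $\Phi$ agrees there with its concave envelope. The envelope is continuous at interior points, so the two also agree at $q$. By continuity, $\Phi$ is concave on $\Delta$.

The zero set of each $S_\theta$ is therefore convex. The frequencies $p_N$ concentrate near it, so it contains their expectation, which is the marginal. Every letter has positive probability, because $S_\theta$ is finite at all vertices of $\Delta$. The marginal is the required maximizer.
\end{proof}

Concavity is usually postulated for generalized entropies. Here it follows from stationarity, without any mixing assumption. Tsallis and R\'enyi entropies with index between $0$ and $1$ satisfy both conditions.

\subsection{Finite-state machines}

A {\em finite-state process} is a function of a stationary irreducible Markov chain with finitely many states. The next result shows that much of the freedom in Theorem \ref{concave} requires unbounded memory.

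\begin{theorem}\label{finite}
Let $s$ be real analytic on $(0,1)$. Suppose that for every $W\ge3$ there are $\theta\in\mathbb R^W$ and a finite-state process on $W$ letters whose relative entropy at speed $N$ is
\[
\theta\cdot p-\sum_{i=1}^Ws(p_i)
\]
throughout the interior of $\Delta$. Then $s(p)$ is a multiple of $p\log p$ plus an affine function.
\end{theorem}

The number of hidden states may depend arbitrarily on $W$. The proof is in Appendix \ref{apB}.

\section{Conclusions}\label{sec:concl}

We studied stationary processes whose histograms have a relative entropy at a power speed. When the maximum configurations form a convex set with a strictly positive member, the possible relative entropies are exactly the functions that satisfy the window condition. Each of them can be combined with every information growth and phasespace growth of Theorem \ref{main}(iii). In this range the families asked for in \cite{TCH} are labeled by three independent objects, subject only to the constraints of Table \ref{tab}.

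In particular, neither stationarity nor ergodicity justifies maximizing an entropy because it is extensive. A derivation of a MEP from phasespace growth has to use further properties of the process.

Several cases remain open. For $W\ge3$ and a non-convex zero set we have shown only that the window condition is necessary. We have not treated non-stationary processes, sub-logarithmic information growth, or speeds slower than every power. The last case includes the scale $f=1$ used for P\'olya urns in \cite{TCH}.

Finally, one may demand that all possible paths with the same histogram be equally likely. Then $H_N$ equals the mean logarithm of their number up to $O(\log N)$, so two faces become linked. The window condition is still necessary for such processes, but we have not determined which triples they realize.

\appendix

\section{Returning a fluctuation to equilibrium}\label{apA}

We prove Lemma \ref{close}. A profile that satisfies Eq.~(\ref{window}) may oscillate forever. Cutting it off or damping it can create forbidden windows, because $S$ need not be convex. We compress its time axis instead.

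Let $Z$ be the zero set of $S$. Fix $p$ with $S(p)<\infty$ and a profile $u$ from Eq.~(\ref{window}). By compactness and lower semicontinuity there is $T>0$ such that $S(q)\le S(p)T^{-\alpha}$ implies ${\rm dist}(q,Z)\le\ep/4$. So $u_{J'}$ is within $\ep/4$ of $Z$ whenever $|J'|\ge T$.

For small $\kappa>0$, the map
\[
\phi(s)=\int_0^se^{-\kappa|s'|}\,ds'
\]
sends $\mathbb R$ onto $(-1/\kappa,1/\kappa)$. Define $\tilde u(\phi(s))=u(s)$, and put $\tilde u=p^*$ elsewhere. Choose $\kappa$ so small that $e^{2\kappa T}-1\le\ep/4$ and $|\tilde u_{[0,1]}-p|\le\ep/2$. Then
\begin{equation}\label{near}
|\tilde u_{\phi(J')}-u_{J'}|\le\ep/4\quad\text{if }|J'|\le2T\quad.
\end{equation}

We claim that for every $J$ there is a $q$ with
\begin{equation}\label{claim}
|q-\tilde u_J|\le\ep/2\quad\text{and}\quad|J|^\alpha S(q)\le S(p)\quad.
\end{equation}
If $J=\phi(J')$ with $|J'|\le T$, take $q=u_{J'}$ and use $|J|\le|J'|$.

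Otherwise $\phi^{-1}(J)$ is empty or has length greater than $T$, possibly infinite. Cut it into intervals with lengths between $T$ and $2T$. By Eq.~(\ref{near}), $\tilde u_J$ is a countable convex combination of $p^*$ and of points within $\ep/2$ of $Z$. Since $Z$ is closed and convex, $\tilde u_J$ is within $\ep/2$ of some $q\in Z$. This proves Eq.~(\ref{claim}).

Now choose a step profile $w$ with dyadic rational values. Outside $(-1/\kappa,1/\kappa)$ let it be a constant within $\ep/4$ of $p^*$. On this interval require
\[
\int|w-\tilde u|\le\tfrac14\,\ep^{1+2/\alpha}\quad.
\]
If $|J|^\alpha\ge\ep^2$, then $|w_J-\tilde u_J|\le\ep/2$, and Eq.~(\ref{claim}) gives $|J|^\alpha S_\ep(w_J)\le S(p)$. If $|J|^\alpha<\ep^2$, then $|J|^\alpha S_\ep(w_J)\le\ep$, because $S_\ep\le1/\ep$. So $(w,S(p)+\ep)$ is a pattern, and $|w_{[0,1]}-p|\le\ep$.

Finally, cover $\Delta$ by finitely many closed sets of diameter at most $\ep$. In each set on which $S$ is not identically infinite, apply the construction to a minimizer of $S$. The resulting patterns serve every point with finite $S$.\qed

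\section{Trace-form entropies of finite-state processes}\label{apB}

We prove Theorem \ref{finite}. Let $T(z)$ be the transition matrix of the chain, with each column multiplied by the variable $z_i$ of the letter that its state shows. For positive $z$, the spectral radius $\beta(z)$ is analytic and semialgebraic. The relative entropy $S$ is convex, and
\begin{equation}\label{legendre}
\log\beta(z)=\max_{p\in\Delta}\Big[\sum_ip_i\log z_i-S(p)\Big]\quad;
\end{equation}
see \cite[Sec.~3.1]{DZ}.

Put $\chi(t)=e^{-s'(t)}$ and $\mu(t)=e^{s(t)-ts'(t)}$. An interior point $p$ is a maximizer in Eq.~(\ref{legendre}) with value zero exactly if
\begin{equation}\label{zofp}
z_i=\frac{e^{\theta_i}\chi(p_i)}{\prod_l\mu(p_l)}\quad\text{for all }i\quad.
\end{equation}
Since $\beta$ is differentiable, the same property is equivalent to $\beta(z)=1$ and $p_i=z_i\partial_i\beta(z)$. So the analytic map $p\mapsto z$ in Eq.~(\ref{zofp}) is semialgebraic, and its components are algebraic functions. Moreover,
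\begin{equation}\label{det}
\det(1-T(z))=0\quad,
\end{equation}
whereas this polynomial has the value $1$ at $z=0$.

First take $W=3$. The ratio $z_1/z_2$ shows that $\chi$ is algebraic. Then $z_1$ shows that $\mu(t)\mu(c-t)\mu(1-c)$ is algebraic in $(t,c)$. For all but finitely many $c\in(0,1)$, the function
\[
\varphi_c(t)=\mu(t)\mu(c-t)\quad,\qquad0<t<c\quad,
\]
is therefore algebraic over $\mathbb C(t)$, of degree bounded independently of $c$.

The function field
\[
\mathbb F_c=\mathbb C\big(t,\chi(t),\chi(c-t),\varphi_c(t)\big)
\]
has bounded degree over $\mathbb C(t)$. If $\chi$ is not constant, it also has bounded degree over $\mathbb C(\chi(t))$ and over $\mathbb C(\chi(c-t))$. These degrees count the poles of the two functions on the compact Riemann surface of $\mathbb F_c$. So in any case their pole orders are at most some $B$ that is independent of $c$.

Now take an integer $j>B$, $W=2j+1$, and a non-exceptional $c<1/j$. Insert
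\[
p=(t,\,c-t,\,\dots,\,t,\,c-t,\,1-jc)
\]
in Eq.~(\ref{zofp}). Each $z_i$ is then a constant multiple of $\varphi_c^{-j}$ times one of $\chi(t)$, $\chi(c-t)$ and $1$.

If $\varphi_c$ were not constant, it would have a pole on the Riemann surface. All $z_i$ would vanish there, since $j>B$. But Eq.~(\ref{det}) is an identity in $\mathbb F_c$, and at that point it would read $1=0$. Hence $\varphi_c$ is constant.

Since $(\log\mu)'(t)=-ts''(t)$, we obtain
\[
ts''(t)=(c-t)\,s''(c-t)\quad\text{for }0<t<c<1/j\quad,
\]
where continuity covers the exceptional values of $c$. So $ts''(t)$ is constant on $(0,1/2j)$, and by analyticity on $(0,1)$. Integrating twice proves the theorem.\qed

\begin{thebibliography}{99}

\bibitem{TCH} S. Thurner, B. Corominas-Murtra, and R. Hanel, The three faces of entropy for complex systems -- information, thermodynamics and the maxent principle, Phys. Rev. E {\bf 96}, 032124 (2017); arXiv:1705.07714.

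\bibitem{HT} R. Hanel and S. Thurner, Europhys. Lett. {\bf 93}, 20006 (2011); {\bf 96}, 50003 (2011).

\bibitem{KHT} J. Korbel, R. Hanel, and S. Thurner, Classification of complex systems by their sample-space scaling exponents, New J. Phys. {\bf 20}, 093007 (2018).

\bibitem{HTG} R. Hanel, S. Thurner, and M. Gell-Mann, How multiplicity determines entropy and the derivation of the maximum entropy principle for complex systems, Proc. Natl. Acad. Sci. USA {\bf 111}, 6905 (2014).

\bibitem{Korbel} J. Korbel, Foundations of entropy in complex systems, arXiv:2606.16312 (2026).

\bibitem{Grillenberger} C. Grillenberger, Constructions of strictly ergodic systems I. Given entropy, Z. Wahrsch. Verw. Gebiete {\bf 25}, 323 (1973).

\bibitem{Cassaigne} J. Cassaigne, Constructing infinite words of intermediate complexity, Lecture Notes in Comput. Sci. {\bf 2450}, 173 (2003).

\bibitem{FP} S. Ferenczi and K. K. Park, Entropy dimensions and a class of constructive examples, Discrete Contin. Dyn. Syst. {\bf 17}, 133 (2007).

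\bibitem{Debowski} {\L}. D\c{e}bowski, Regular Hilberg processes: an example of processes with a vanishing entropy rate, IEEE Trans. Inf. Theory {\bf 63}, 6538 (2017).

\bibitem{DZ} A. Dembo and O. Zeitouni, {\em Large Deviations Techniques and Applications}, 2nd ed. (Springer, New York, 1998).

\bibitem{BD} W. Bryc and A. Dembo, Large deviations and strong mixing, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 32}, 549 (1996).

\bibitem{KQ} T. Kucherenko and A. Quas, Flexibility of the pressure function, Commun. Math. Phys. {\bf 395}, 1431 (2022).

\bibitem{DiZ} I. H. Dinwoodie and S. L. Zabell, Large deviations for exchangeable random vectors, Ann. Probab. {\bf 20}, 1147 (1992).

\bibitem{DS} K. R. Duffy and A. Sapozhnikov, The large deviation principle for the on-off Weibull sojourn process, J. Appl. Probab. {\bf 45}, 107 (2008).

\bibitem{NT} D. Nickelsen and H. Touchette, Anomalous scaling of dynamical large deviations, Phys. Rev. Lett. {\bf 121}, 090602 (2018).

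\bibitem{Krengel} U. Krengel, On the speed of convergence in the ergodic theorem, Monatsh. Math. {\bf 86}, 3 (1978).

\bibitem{CT} T. M. Cover and J. A. Thomas, {\em Elements of Information Theory}, 2nd ed. (Wiley, Hoboken, 2006).

\bibitem{MH} M. Morse and G. A. Hedlund, Symbolic dynamics, Amer. J. Math. {\bf 60}, 815 (1938).

\bibitem{BS} B. Basrak and J. Segers, Regularly varying multivariate time series, Stochastic Process. Appl. {\bf 119}, 1055 (2009).

\bibitem{JK} K. Jacobs and M. Keane, 0-1-sequences of Toeplitz type, Z. Wahrsch. Verw. Gebiete {\bf 13}, 123 (1969).

\bibitem{Parry} A. R\'enyi, Acta Math. Acad. Sci. Hungar. {\bf 8}, 477 (1957); W. Parry, {\em ibid.} {\bf 11}, 401 (1960).

\end{thebibliography}

\end{document}
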